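\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\clip}{\mathrm{clip}}

\title{Near-Minimal Explanations for Monotonic Neural Networks:\\ A Threshold of $L\ln N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abductive and contrastive explanations are sets of input features that provably preserve, or can change, the prediction of a model. El Harzli, Cuenca Grau and Horrocks stated that a greedy algorithm finds such explanations of minimum size for monotonic neural networks with continuous activations. We show that this statement is false, already for one hidden ReLU layer, and we determine the best guarantee that can replace it. Consider a monotonic network with convex activations and $N$ neurons in $L$ hidden layers. For contrastive explanations of positive predictions and abductive explanations of negative ones, we give a randomised polynomial-time algorithm with approximation ratio $(1+o(1))L\ln N$, whatever the weights and the number of features. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this ratio is optimal, including its leading constant, at every constant or polylogarithmic depth. For the other two explanation tasks, or without convexity, no polylogarithmic ratio is achievable under standard assumptions.
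\end{abstract}

\section{Introduction}

When a neural model takes part in a decision about a person, one would like to know which inputs were responsible for the outcome, and one would like the answer to be verifiable. Formal explanations serve this purpose \cite{ignatiev,barcelo}. An \emph{abductive} explanation is a set of features whose values force the prediction. A \emph{contrastive} explanation is a set of features whose values can be altered so as to overturn it. Both are informative only when they are small.

Small explanations are hard to find. For ReLU networks, the queries \emph{Minimum Change Required} (MCR) and \emph{Minimum Sufficient Reason} (MSR) are NP-complete and $\Sigma_2^p$-complete, respectively \cite{barcelo}, and smallest sufficient reasons are hard to approximate even within polynomial factors \cite{briefly}. Recent positive results change either the model or the question. For neural additive models, smallest explanations can be found with few calls to a verifier \cite{nam}, but the problem is $\Sigma_2^p$-hard again once features interact \cite{refaeli}. Submodularity yields logarithmic ratios for certain global explanations, which concern a dataset rather than a single prediction \cite{unifying}.

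Monotonicity is another natural restriction. It makes subset-minimal explanations computable in polynomial time \cite{marques}. El Harzli, Cuenca Grau and Horrocks \cite{source} proved that MCR and MSR are nevertheless NP-complete for monotonic networks with step activations. Their main result \cite[Theorems 3 and 4]{source} asserts that a greedy algorithm finds cardinality-minimal explanations when the weights are non-negative and the activations are \emph{admissible}, that is, continuous, non-decreasing and almost everywhere differentiable.

In this paper, we first show that this assertion is incorrect, so that it cannot be strengthened as it stands. On a ReLU network with $n$ inputs, the greedy algorithm may return $n-2$ features where three suffice, and both queries are NP-complete for one hidden ReLU layer.

We then determine how close to the minimum an efficient algorithm can get. The answer depends on the direction in which the output has to be pushed. In the \emph{downward} tasks one asks for a contrastive explanation of a positive prediction or for an abductive explanation of a negative one. Our main result is that, for convex activations and $N$ neurons in $L$ hidden layers, the approximation threshold of these tasks is
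\[
L\ln N .
\]
A randomised algorithm attains the ratio $(1+o(1))L\ln N$ at every depth (Theorem~\ref{th:main}). The ratio $(1-\gamma)L\ln N$ is unattainable for every fixed $\gamma>0$ and every constant or polylogarithmic depth, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{th:lower}). The set returned by the algorithm is always a valid explanation; only its size is approximate. We also show that neither convexity nor the restriction to downward tasks can be dropped (Theorem~\ref{th:other}).

The closest earlier work is on covering problems. A downward task for a convex network is a covering problem for a \emph{deep submodular function} \cite{dsf}, so Wolsey's analysis of the adaptive greedy algorithm applies \cite{wolsey}. That guarantee depends on the numerical range of the function, and the algorithm can lose a factor linear in $N$. Logarithmic ratios that do not depend on the weights are known for covering integer programs \cite{ky,chs,cq}, whose 0--1 version corresponds to one hidden ReLU layer with threshold zero. They are also known for systems of partial coverage constraints \cite{ciqvz}, a special case of two hidden layers. (These results allow costs on the features, which we do not consider.) For general systems of submodular constraints there are bicriteria algorithms \cite{ciqvz,bck}, but a set that only nearly reaches the threshold is not an explanation. To our knowledge, no weight-independent logarithmic ratio was known for general networks with two or more hidden layers. Our lower bound multiplies by $L$ the $\ln N$ threshold of SET-COVER \cite{feige,moshkovitz,ds}.

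\section{Preliminaries and Background}

This section introduces the networks and the explanation tasks, and states the external results that we use.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$ and $\relu(s)=s_+=\max(0,s)$. The vector $\mathbf{x}^{S|\mathbf{y}}$ agrees with $\mathbf{y}$ on $S\subseteq[n]$ and with $\mathbf{x}$ elsewhere. For a distribution $q$ on $[n]$, let $q(S)=\sum_{i\in S}q_i$. With $\psi(s)=s\ln s-s+1\ge0$, the relative entropy of a distribution $\mu$ supported within the support of $\nu$ is $\KL(\mu\|\nu)=\sum_{i:\nu(i)>0}\nu(i)\,\psi(\mu(i)/\nu(i))$.

\paragraph{Monotonic networks.} A \emph{monotonic network} is a fully-connected network with $n$ inputs, $L\ge1$ hidden layers containing $N\ge2$ neurons in total, and one affine output neuron. All weights are non-negative, the biases are arbitrary, and the activations $\sigma:\mathbb{R}\to\mathbb{R}$ are non-decreasing. We denote the output by $F(\mathbf{x})$. The prediction is $\mathcal{N}(\mathbf{x})=1$ if $F(\mathbf{x})>t$ and $\mathcal{N}(\mathbf{x})=0$ otherwise, for a given threshold $t$. As in \cite{source}, the domain $\Delta\subseteq\mathbb{R}^n$ has a least element $\mathbf{l}$ and a greatest element $\mathbf{u}$.

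In statements about polynomial time, all numbers are rational and the activations are explicitly given piecewise linear functions. An output activation followed by a monotonic classification function, as in \cite{source}, amounts to a threshold test on $F$. Whether this test is strict is immaterial for such networks: the values of $F$ considered below have a common denominator of polynomial length, so $t$ can be shifted slightly.

\paragraph{Explanation tasks.} A set $S\subseteq[n]$ is a \emph{contrastive explanation} for $\mathbf{x}\in\Delta$ if $\mathcal{N}(\mathbf{x}^{S|\mathbf{y}})\ne\mathcal{N}(\mathbf{x})$ for some $\mathbf{y}\in\Delta$. It is an \emph{abductive explanation} if $\mathcal{N}(\mathbf{y}^{S|\mathbf{x}})=\mathcal{N}(\mathbf{x})$ for all $\mathbf{y}\in\Delta$. MCR and MSR ask whether an explanation of the respective kind with at most $k$ features exists.

There are two \emph{downward} tasks: finding a contrastive explanation when $\mathcal{N}(\mathbf{x})=1$, and finding an abductive explanation when $\mathcal{N}(\mathbf{x})=0$. Put $\mathbf{v}(S)=\mathbf{x}^{S|\mathbf{l}}$ in the first and $\mathbf{v}(S)=\mathbf{u}^{S|\mathbf{x}}$ in the second. By monotonicity,
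\begin{equation}\label{eq:cover}
S\text{ is an explanation}\iff G(S):=F(\mathbf{v}(S))\le t .
\end{equation}
The remaining two tasks are called \emph{upward}. In each of the four tasks, one evaluation of the network decides whether a set is an explanation, and an explanation exists if and only if $[n]$ is one.

Our lower bounds hold for both $\Delta=\{0,1\}^n$ and $\Delta=[0,1]^n$. Suppose that $\mathcal{N}(\mathbf{0})=0$ and $\mathcal{N}(\mathbf{1})=1$, and that $\mathbf{x}\in\{\mathbf{0},\mathbf{1}\}$. Then both downward tasks ask for $F(\mathbf{1}^{S|\mathbf{0}})\le t$, and both upward tasks ask for $F(\mathbf{0}^{S|\mathbf{1}})>t$. Each reduction therefore treats two tasks at once.

An algorithm has \emph{ratio} $\alpha$ if, whenever an explanation exists, it returns one of at most $\alpha$ times the minimum size. A randomised algorithm must do so with probability at least $2/3$.

\paragraph{Label cover.} An instance of LABEL-COVER consists of a bipartite multigraph with left vertex set $A$ and edge set $E$, positive edge weights summing to one, and a partial map $\pi_e:[R]\to[R]$ for each edge. A labelling of the vertices by elements of $[R]$ satisfies $e$ if $\pi_e$ maps the label of its left end to the label of its right end. The \emph{value} is the largest total weight of edges satisfied by one labelling. Let $M$ be the size of the instance, so that $|A|,|E|,R+1\le M$. Dinur and Steurer \cite[Corollary 1.4]{ds} proved that, for every constant $c>0$, it is NP-hard to distinguish value $1$ from value at most $(\ln M)^{-c}$.

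For any fixed $\varepsilon>0$, we may assume that the total weight $p_a$ of the edges at each $a\in A$ is at most $(1+\varepsilon)/|A|$. To achieve this, replace $a$ by $\lceil p_a|A|/\varepsilon\rceil$ copies and divide each edge at $a$ equally among them. This preserves the value and increases the size polynomially. It creates at most $(1+1/\varepsilon)|A|$ left vertices, each of weight at most $\varepsilon/|A|$.

\paragraph{Two further results.} Manurangsi \cite{manurangsi} proved that there is a constant $c$ for which, under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm given an $n$-vertex graph and an integer $k$ can distinguish the following cases: the graph has a $k$-clique; every $k$ vertices span at most $n^{-1/(\log\log n)^c}\binom k2$ edges. The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{massart} states that the empirical distribution function of $m$ independent samples is everywhere within $\gamma$ of the true one, except with probability at most $2e^{-2m\gamma^2}$.

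\section{Intractability for Admissible Activations}\label{sec:hard}

For a downward task, the algorithms of \cite{source} sort the features by increasing $G(\{i\})$ and return the shortest prefix that is an explanation. The \emph{adaptive} greedy algorithm \cite{wolsey} instead repeatedly adds the feature that currently decreases $G$ the most. One example defeats both.

\begin{proposition}\label{prop:counter}
For each $n\ge6$ there is a monotonic ReLU network with $n$ inputs and one hidden layer of $2n-3$ neurons on which, in both downward tasks, both greedy algorithms return $n-2$ features although three suffice.
\end{proposition}

\begin{proof}
Let $m=n-2$, $t=0$ and
\[
F(\mathbf{x})=3^{m+1}\Big(\sum_{j=1}^m x_j-m+1\Big)_+ +\sum_{j=1}^m3^j\big((x_j+x_{m+1}-1)_++(x_j+x_{m+2}-1)_+\big).
\]
With $G(S)=F(\mathbf{1}^{S|\mathbf{0}})$, the set $\{1,m+1,m+2\}$ is an explanation. So is $[m]$, but no proper subset of $[m]$ is. On its own, a feature $j\le m$ decreases $G$ by $3^{m+1}+2\cdot3^j$, and each of the last two features decreases it by less than $3^{m+1}$. Sorting therefore returns $[m]$. The adaptive algorithm first picks $m$. Once it has picked $m,\dots,j+1$, feature $j$ offers a decrease of $2\cdot3^j$, while every other feature offers less than $\frac32\cdot 3^j$. Hence it also returns $[m]$.
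\end{proof}

Thus Theorems 3 and 4 of \cite{source} are false. The error lies in Lemma 1 of that paper, according to which all gradients of the network are multiples of one vector $(B_i)_i$. Its induction step sets $B_i=B_i^j$, although $B_i^j$ depends on the neuron $j$. The next theorem shows that a different exact algorithm would not help.

\begin{theorem}\label{th:exact}
MCR and MSR are NP-complete for monotonic ReLU networks with one hidden layer, for either value of the prediction.
\end{theorem}

\begin{proof}
Both queries are in NP because an explanation can be checked with one evaluation. Given a graph on $[n]$, let
\begin{equation}\label{eq:graph}
F(\mathbf{x})=\sum_{\{i,j\}\text{ an edge}}(x_i+x_j-1)_+ .
\end{equation}
For $t=0$, the explanations in the downward tasks are the vertex covers. For $t=\binom k2-\frac12$, where $k\geq 2$ and the graph has at least $\binom k2$ edges, the explanations in the upward tasks are the sets spanning at least $\binom k2$ edges. Those of size at most $k$ are the $k$-cliques.
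\end{proof}

We turn to approximation. We first put LABEL-COVER into the form used by Feige \cite{feige} and Moshkovitz \cite{moshkovitz}. Fix an integer $D\ge10$, let $\varepsilon=1/D$, and take an instance with $p_a\le(1+\varepsilon)/|A|$ for all $a$. The features of our networks are the pairs $(a,\alpha)\in A\times[R]$. For a set $S$ of features, let $S_a=\{\alpha:(a,\alpha)\in S\}$.

A \emph{test} is a tuple $\tau=(e_1,\dots,e_D)$ of edges with a common right end. Its left ends, which need not be distinct, are denoted $a_1,\dots,a_D$. Two features, possibly equal, \emph{agree} on $\tau$ if they can be written as $(a_d,\alpha)$ and $(a_{d'},\alpha')$ with $d\ne d'$ and $\pi_{e_d}(\alpha)=\pi_{e_{d'}}(\alpha')$, both sides being defined. A set \emph{passes} $\tau$ if it contains such a pair. If the value is $1$, an optimal labelling of $A$, viewed as a set of $|A|$ features, passes every test.

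\begin{lemma}\label{lem:decode}
Let $K\ge1$, and suppose that the value is less than $\varepsilon/(DK)^2$. For every $S$ with $|S|\le(1-2\varepsilon)K|A|/D$, there is a test that $S$ does not pass and for which $\sum_d|S_{a_d}|\le K$.
\end{lemma}

\begin{proof}
Draw a right vertex according to its total weight, and then $D$ independent edges at that vertex according to their weights. We have $\E\sum_d|S_{a_d}|\le D(1+\varepsilon)|S|/|A|\le(1-\varepsilon)K$. By Markov's inequality, the sum is at most $K$ with probability at least $\varepsilon$.

For $d\ne d'$, let $p$ be the probability that $|S_{a_d}|,|S_{a_{d'}}|\le K$ and that $\pi_{e_d}(S_{a_d})$ meets $\pi_{e_{d'}}(S_{a_{d'}})$. Label each $a\in A$ by a uniform element of $S_a$. Independently, for each right vertex, draw an edge $e'$ at it according to the weights, draw a uniform $\alpha'\in S_{a'}$ for the left end $a'$ of $e'$, and use the label $\pi_{e'}(\alpha')$. Use an arbitrary label whenever these instructions are undefined. The expected satisfied weight is at least $p/K^2$, so $p<\varepsilon/D^2$. A union bound over the pairs $d\neq d'$ finishes the proof.
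\end{proof}

The next reduction uses Feige's partition systems \cite{feige} for the factor $\ln N$. The factor $L$ comes from a further step: the layers range over all ways of cutting $[R]$ into $L$ intervals, and for every cut an explanation must cover the partition system using the labels of a single interval.

\begin{theorem}\label{th:lower}
Let $\gamma,C>0$, and let $L(N)$ be a polynomial-time computable positive integer with $L(N)\le(\ln N)^C$ for large $N$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither downward task has a randomised polynomial-time algorithm with ratio $(1-\gamma)L\ln N$ on monotonic ReLU networks with $N$ neurons in $L=L(N)$ hidden layers.
\end{theorem}

\begin{proof}
Choose $D$ so that $6\varepsilon\le\gamma$. For a LABEL-COVER instance of sufficiently large size $M$, put
\[
m=M^{D(D+4)},\qquad N=M^{D+4}m=m^{1+\varepsilon},\qquad s=\lfloor(1-\varepsilon)(D-1)\ln m\rfloor,\qquad K=Ls .
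\]
Since $K$ is polylogarithmic in $M$, it is NP-hard to distinguish value $1$ from value less than $\varepsilon/(DK)^2$.

Draw $\chi:[R]\times[m]\to[D]$ uniformly at random. With probability $1-o(1)$ it has the following property.
\begin{itemize}
\item[$(*)$] For every set $Q\subseteq[R]\times[D]$ of at most $s$ pairs with distinct first components, there is $z\in[m]$ with $\chi(c,z)\ne d$ for all $(c,d)\in Q$.
\end{itemize}
Indeed, each $z$ works for $Q$ independently with probability at least $(1-1/D)^s\ge e^{-s/(D-1)}\ge m^{\varepsilon-1}$. So $(*)$ fails with probability at most $(RD+1)^s\exp(-m^{\varepsilon})=o(1)$.

For a test $\tau$, integers $0\le c\le c'\le R$ and $z\in[m]$, let
\[
\Gamma(\tau,c,c',z)=\{(a_d,\alpha):\ d\in[D],\ c<\pi_{e_d}(\alpha)\le c',\ \chi(\pi_{e_d}(\alpha),z)=d\}.
\]
Each hidden layer holds a copy of the input, which ReLU transmits unchanged. In addition, for each $(\tau,c,c',z)$, layer $\ell$ has a neuron
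\[
y_\ell(\tau,c,c',z)=\Big(P_{\ell-1}(\tau,c)+W\sum_{i\in\Gamma(\tau,c,c',z)}(x_i-1)\Big)_+ .
\]
Here $W=((R+1)m)^L$, the constant $P_0(\tau,c)$ is $1$ for $c=0$ and $0$ otherwise, and $P_\ell(\tau,c')$ abbreviates $\sum_{c\le c'}\sum_z y_\ell(\tau,c,c',z)$. The output is $F=\sum_\tau P_L(\tau,R)$, and $t=0$. All weights are non-negative. There are at most $2LM^{D+2}m\le N$ hidden neurons, and we add unused ones to reach exactly $N$.

On Boolean inputs, induction gives $0\le P_\ell\le((R+1)m)^\ell\le W$. Hence $y_\ell(\tau,c,c',z)$ equals $P_{\ell-1}(\tau,c)$ if all features in $\Gamma(\tau,c,c',z)$ equal $1$, and it equals $0$ otherwise. Expanding the recursion,
\begin{equation}\label{eq:paths}
F(\mathbf{1}^{S|\mathbf{0}})=\sum_\tau\ \sum_{0=c_0\le\dots\le c_L=R}\ \prod_{\ell=1}^L\big|\{z: S\cap\Gamma(\tau,c_{\ell-1},c_\ell,z)=\emptyset\}\big| .
\end{equation}
In particular, $F(\mathbf{1})>0$.

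Suppose that the value is $1$, and let $S$ be an optimal labelling of $A$. Consider a term of \eqref{eq:paths}. The label $c$ of the right end of $\tau$ satisfies $c_{\ell-1}<c\le c_\ell$ for some $\ell$. For each $z$, the feature of $S$ at the vertex $a_d$ with $d=\chi(c,z)$ belongs to $\Gamma(\tau,c_{\ell-1},c_\ell,z)$. So every term vanishes, and $S$ is an explanation of size $|A|$.

Now suppose that the value is less than $\varepsilon/(DK)^2$, that $(*)$ holds, and that $|S|\le(1-2\varepsilon)K|A|/D$. Take the test $\tau$ given by Lemma~\ref{lem:decode}. The set $Q=\{(c,d):d\in[D],\ c\in\pi_{e_d}(S_{a_d})\}$ has at most $Ls$ elements. Their first components are distinct, because $S$ does not pass $\tau$. We can therefore choose $c_0,\dots,c_L$ so that each interval $(c_{\ell-1},c_\ell]$ contains at most $s$ of these components. Applying $(*)$ to the corresponding part of $Q$ gives some $z$ with $S\cap\Gamma(\tau,c_{\ell-1},c_\ell,z)=\emptyset$. So one term of \eqref{eq:paths} is positive, and $S$ is not an explanation.

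For large $M$ we have $(1-2\varepsilon)K/D\ge(1-6\varepsilon)L\ln N\geq(1-\gamma)L\ln N$. An algorithm with the stated ratio would thus distinguish the two cases with bounded error: reject if $F(\mathbf{0})>0$, and otherwise accept exactly when it finds an explanation of size at most $(1-\gamma)|A|L\ln N$.
\end{proof}

Section~\ref{sec:alg} matches this bound for downward tasks and convex activations. Outside that setting, constant depth already rules out polylogarithmic ratios. We use the admissible activation $\clip(s)=\min(1,s_+)$. Part (a) adapts the known reduction from LABEL-COVER to minimum monotone satisfying assignment \cite{abmp}.

\begin{theorem}\label{th:other}
Let $C>0$ be a constant.
\begin{itemize}
\item[(a)] For monotonic networks with two hidden layers and activation $\clip$, it is NP-hard to achieve ratio $(\ln N)^C$ in each of the four tasks.
\item[(b)] Under ETH, no polynomial-time algorithm achieves ratio $(\ln N)^C$ in an upward task for monotonic ReLU networks with one hidden layer.
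\end{itemize}
\end{theorem}

\begin{proof}
For (a), let $D=10$ and $K=\lceil(\ln M)^{C+1}\rceil$. With $\{i,j\}$ ranging over the pairs that agree on $\tau$, define
\[
F_\downarrow(\mathbf{x})=\sum_\tau\clip\Big(1+\sum_{\{i,j\}}\big(\clip(x_i+x_j)-1\big)\Big),\qquad
F_\uparrow(\mathbf{x})=\sum_\tau\clip\Big(\sum_{\{i,j\}}\clip(x_i+x_j-1)\Big).
\]
Then $F_\downarrow(\mathbf{1}^{S|\mathbf{0}})$ counts the tests that $S$ does not pass, and $F_\uparrow(\mathbf{0}^{S|\mathbf{1}})$ counts those that it passes. Use the threshold $0$ for $F_\downarrow$, and the number of tests minus $\frac12$ for $F_\uparrow$. The explanations are then the sets passing all tests; if there is none, the value is not $1$. Lemma~\ref{lem:decode} gives a gap of $(1-2\varepsilon)K/D$, which exceeds $(\ln N)^C$ for large $M$ because $N$ is polynomial in $M$.

For (b), use \eqref{eq:graph} with $t=\binom k2-\frac12$. A $k$-clique is an explanation of size $k$. Conversely, by averaging, an explanation of size at most $\alpha k$ contains $k$ vertices spanning at least $\binom k2/(2\alpha^2)$ edges. Since $N\le n^2$, the ratio $\alpha=(\ln N)^C$ would contradict Manurangsi's theorem.
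\end{proof}

\section{Achieving the Optimal Ratio}\label{sec:alg}

We now show that the bound of Theorem~\ref{th:lower} can be attained for the following class of networks.

\begin{definition}
A monotonic network is \emph{convex} if all its activations are convex.
\end{definition}

Examples of such activations are ReLU, leaky ReLU and softplus. Our algorithm guesses the minimum size $k$ and maintains a distribution $q$ on the features. It draws about $kL\ln N$ features from $q$ and checks whether they form an explanation. If they usually do not, it derives a linear inequality that every explanation satisfies but that the vector $kq$ violates, and it uses this inequality to improve $q$. This scheme goes back to the knapsack-cover inequalities of Carr et al.~\cite{carr}, and the update is the multiplicative weights rule \cite{ahk}. The new ingredient is a way of deriving the inequality in which each layer costs only an \emph{additive} term of about $\ln N$.

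\subsection{Properties of Monotonic Networks with Convex Activations}

Fix $k\in[n]$, a distribution $q$ on $[n]$ with all $q_i>0$, and $\varepsilon\le1/10$ such that $1/\varepsilon$ is an integer. Let $\delta_1=\dots=\delta_L=\lceil\ln(16N)\rceil$, $\delta_{L+1}=2$ and $\Lambda=\delta_1+\dots+\delta_{L+1}$. Put
\begin{gather*}
T_0=\Big\lceil\frac{k\Lambda}{1-5\varepsilon}\Big\rceil,\qquad w=k\varepsilon^{-3},\qquad J=2(L+1)\varepsilon^{-5},\qquad T=T_0+Jw,\\
\eta=\varepsilon^2,\qquad\lambda=\frac1{\eta w}=\frac\varepsilon k,\qquad\beta=\frac1{(1-\varepsilon)T_0},\qquad\xi=\frac{\varepsilon}{L+1}.
\end{gather*}
We use two random sets. The \emph{long sample} $X$ is the set of features obtained in $T$ independent draws from $q$. The \emph{short sample} $Y$ is the set of features obtained in $w$ independent draws, each of which yields $i$ with probability $\eta q_i$ and is blank with probability $1-\eta$. The short sample appears only in the analysis.

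\begin{definition}
A \emph{gain function} is a non-decreasing function $f:2^{[n]}\to\mathbb{R}_{\ge0}$ with $f(\emptyset)=0$ and $f(S)\le\sum_{i\in S}f(\{i\})$ for all $S$. It is \emph{$\kappa$-slow} if, for every $U\subseteq[n]$,
\[
A_f(U):=\sum_{i\in U}q_i\,f(\{i\})\ \le\ \kappa\;\E f(Y\cap U).
\]
\end{definition}

Gain functions will measure how much the value of a neuron drops. They are closed under non-negative linear combinations and under \emph{truncation} $f\mapsto\min(r,f)$ with $r\ge0$. Non-negative combinations also preserve $\kappa$-slowness, which is why the weights do not affect our ratio. The main task is to control the effect of truncation on $\kappa$.

The first lemma says that a downward-closed event that is not too rare for the long sample becomes very likely for the short sample, once a set of small mass is removed. It is in the spirit of the container lemma of Campos and Samotij \cite{campos}. Conditioning on a prefix of random length, with an entropy increment as the potential, is an idea we borrow from correlation rounding \cite{rt}.

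\begin{lemma}\label{lem:container}
Let $\mathcal{E}\subseteq2^{[n]}$ be closed under taking subsets, and suppose that $\Pr[X\in\mathcal{E}]\ge e^{-\delta}$ with $\delta\le\Lambda$. There is a random set $B\subseteq[n]$, independent of $Y$, such that:
\begin{itemize}
\item[(i)] $\{i\}\in\mathcal{E}$ whenever $i\notin B$;
\item[(ii)] $\E\,q(B)\le\beta\delta$;
\item[(iii)] for each $i\in[n]$, $\Pr[\,i\notin B\text{ and }(Y\setminus B)\cup\{i\}\notin\mathcal{E}\,]\le\varepsilon\xi$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Z_1,\dots,Z_T$ be the draws of the long sample, conditioned on $X\in\mathcal{E}$. For $0\le j<T$, let $\mu_j$ be the law of $Z_T$ given $Z_1,\dots,Z_j$. The sequence $Z$ is exchangeable, so $\mu_j$ is also the conditional law of $Z_{j+1}$. For each $i$, the sequence $\mu_j(i)$ is a non-negative martingale, and so it stays at zero once it gets there. Since $\mathcal{E}$ is closed under subsets,
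\begin{equation}\label{eq:support}
\mu_j(i)>0\ \Longrightarrow\ \{Z_1,\dots,Z_j,i\}\in\mathcal{E}.
\end{equation}

Let $I_j=\E\,\KL(\mu_j\|q)$. The chain rule for relative entropy gives $\sum_{j<T}I_j=-\ln\Pr[X\in\mathcal{E}]\le\delta$. For $j\le j'$, the martingale property gives $I_j=\E\sum_i\mu_{j'}(i)\ln(\mu_j(i)/q_i)$, and therefore
\begin{equation}\label{eq:increment}
I_{j'}-I_j=\E\,\KL(\mu_{j'}\|\mu_j)\ge0 .
\end{equation}
There are $T_0$ indices from $Jw$ to $T-1$, so $0\le I_j\le\delta/T_0$ for all $j\le Jw$.

Choose $j$ uniformly from $\{0,w,\dots,(J-1)w\}$, independently of $Z$, and let
\[
B=\{i:\mu_j(i)<2\eta q_i\}.
\]
Property (i) follows from \eqref{eq:support}. The function $\psi$ decreases on $[0,1]$, and $\psi(2\varepsilon^2)\ge1-\varepsilon$ for $\varepsilon\le1/10$. Hence $\KL(\mu_j\|q)\ge(1-\varepsilon)q(B)$, which gives (ii).

For (iii) we use a coupling. Given $j$ and $Z_1,\dots,Z_j$, generate pairs $(Z_{j+s},Y'_s)$ successively for $s=1,\dots,w$, as follows. Conditionally on everything generated before, $Z_{j+s}$ has law $\mu_{j+s-1}$, while $Y'_s$ equals each $i\notin B$ with probability $\eta q_i$ and is blank otherwise. The two are maximally coupled, so both equal $i\notin B$ with probability $\min(\eta q_i,\mu_{j+s-1}(i))$. This preserves the joint law of $j$ and $Z$. If $Y'$ is the set of non-blank values $Y'_s$, then $(B,Y')$ has the law of $(B,Y\setminus B)$ with $Y$ independent of $B$.

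Call step $s$ a \emph{miss} if $Y'_s$ is neither blank nor equal to $Z_{j+s}$. Its conditional probability is
\[
\sum_{i\notin B}\big(\eta q_i-\mu_{j+s-1}(i)\big)_+\le\sum_i\big(\tfrac12\mu_j(i)-\mu_{j+s-1}(i)\big)_+\le\KL(\mu_{j+s-1}\|\mu_j).
\]
The last step uses $(\frac12-x)_+\le\psi(x)$, which holds because $x\ln x\ge-1/e$. By \eqref{eq:increment}, for given $j$ some miss occurs with probability at most $w(I_{j+w}-I_j)$. The average over $j$ telescopes, and is at most $w\delta/(T_0J)\le\varepsilon^{-3}/J$.

Now fix $i$. If there is no miss and $\mu_{j+w}(i)>0$, then $Y'\cup\{i\}\in\mathcal{E}$ by \eqref{eq:support}. If $i\notin B$ and $\mu_{j+w}(i)=0$, then $\mu_j(i)>0=\mu_{j+w}(i)$. For each realisation of $Z$, this happens for at most one of the $J$ choices of $j$. The probability in (iii) is thus at most $(\varepsilon^{-3}+1)/J\le\varepsilon^2/(L+1)=\varepsilon\xi$.
\end{proof}

The second lemma accounts for the features that are removed.

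\begin{lemma}\label{lem:compete}
Let $f$ be a gain function and let $C\subseteq U\subseteq[n]$. With $M=\E f(Y\cap U)$ and $M'=\E f(Y\cap(U\setminus C))$,
\[
A_f(C)\le q(C)\,M+\lambda(M-M').
\]
\end{lemma}

\begin{proof}
We have $M\ge M'$, so assume $C\ne\emptyset$. Let $b=\eta q(C)$, and let $p=(1-b)^w$ be the probability that $Y$ avoids $C$. Given that $Y$ meets $C$, the first draw in $C$ equals $i$ with probability $q_i/q(C)$, so the conditional expectation of $f(Y\cap U)$ is at least $A_f(C)/q(C)$. Given that $Y$ avoids $C$, the draws are independent and yield each $i\notin C$ with probability $\eta q_i/(1-b)\ge\eta q_i$. As $f$ is non-decreasing, the conditional expectation is then at least $M'$. Hence $M\ge(1-p)A_f(C)/q(C)+pM'$, that is,
\[
A_f(C)\le q(C)\,M+q(C)\frac{p}{1-p}(M-M').
\]
Finally, $(1-p)/p=(1-b)^{-w}-1\ge wb=q(C)/\lambda$.
\end{proof}

Combining the two lemmas gives the bound for a truncation.

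\begin{lemma}\label{lem:truncate}
Let $g$ be a $\kappa$-slow gain function with $\lambda\le\kappa\le1/k$. Let $r\ge0$ satisfy $\Pr[g(X)\le r]\ge e^{-\delta}$ with $\delta\le\Lambda$. Then $f=\min(r,g)$ is $\frac{\kappa+\beta\delta}{1-\xi}$-slow.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:container} to $\mathcal{E}=\{S:g(S)\le r\}$, on which $f$ and $g$ coincide. Fix $U$ and let $M=\E f(Y\cap U)$. For a fixed value of $B$, put
\[
U'=U\setminus B,\qquad M'=\E f(Y\cap U'),\qquad p_i(B)=\Pr\nolimits_Y[(Y\setminus B)\cup\{i\}\notin\mathcal{E}].
\]
By (i), $f(\{i\})=g(\{i\})$ for $i\in U'$. If $Y\setminus B\in\mathcal{E}$, then $g(Y\cap U')=f(Y\cap U')$. Otherwise we use $g(Y\cap U')\le\sum_{i\in Y\cap U'}f(\{i\})$.

Let $i\in U'$. The probability that a given draw equals $i$ and that $Y\setminus B\notin\mathcal{E}$ is at most $\eta q_i\,p_i(B)$. This is because the other $w-1$ draws are independent of the given one, and adding a further draw can only make leaving $\mathcal{E}$ more likely. Summing over the $w$ draws and using $\eta w=1/\lambda$, we obtain
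\[
A_f(U')=A_g(U')\le\kappa\,\E g(Y\cap U')\le\kappa M'+\frac\kappa\lambda\sum_{i\in U'}q_if(\{i\})\,p_i(B).
\]
Add the inequality of Lemma~\ref{lem:compete} for $C=U\cap B$. Since $\lambda\le\kappa$, $M'\le M$ and $\kappa/\lambda\le1/\varepsilon$,
\[
A_f(U)\le(\kappa+q(B))\,M+\frac1\varepsilon\sum_{i\in U\setminus B}q_if(\{i\})\,p_i(B).
\]
Averaging over $B$ with (ii) and (iii) gives $A_f(U)\le(\kappa+\beta\delta)M+\xi A_f(U)$, as required.
\end{proof}

Lemma~\ref{lem:truncate} does not apply to a truncation level that the long sample nearly always exceeds. We remove the corresponding non-linearities from the network. We also set aside the features of large mass,
\[
H=\{i:q_i>\lambda\},\qquad |H|\le k/\varepsilon .
\]

Given a \emph{level} $\theta_v$ for each hidden neuron $v$ of a convex network, the \emph{relaxed network} replaces the activation $\sigma$ of $v$ by
\[
\sigma_v(s)=\begin{cases}\sigma(s)&\text{if }s\le\theta_v,\\ \sigma(\theta_v)+\sigma'_-(\theta_v)(s-\theta_v)&\text{if }s>\theta_v,\end{cases}
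\]
where $\sigma'_-$ is the left derivative. The function $\sigma_v$ is convex and non-decreasing, and $\sigma_v\le\sigma$. Let $h_v(S)$ be the pre-activation of $v$, and $\widehat G(S)$ the output, when the relaxed network is applied to $\mathbf{v}(H\cup S)$. Note that $h_v$ depends only on the levels in earlier layers. Induction on the layers shows that
\begin{equation}\label{eq:relax}
\widehat G(S)\le G(H\cup S),\quad\text{with equality if }h_v(S)\le\theta_v\text{ for all }v .
\end{equation}
We call the levels \emph{balanced} if, for every hidden neuron $v$,
\begin{equation}\label{eq:balanced}
\Pr[h_v(X)\ge\theta_v]\ge\frac1{16N}\qquad\text{and}\qquad\Pr[h_v(X)>\theta_v]\le\frac1{4N}.
\end{equation}
The next lemma is the basis of our algorithm.

\begin{lemma}\label{lem:separate}
Suppose that the levels are balanced and that $\Pr[G(H\cup X)\le t]<1/2$. Then $r=\widehat G(\emptyset)-t$ is positive, and the numbers
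\begin{equation}\label{eq:c}
c_i=\min\Big(1,\ \frac{\widehat G(\emptyset)-\widehat G(\{i\})}{r}\Big)\in[0,1]
\end{equation}
satisfy $\sum_{i\in S}c_i\ge1$ for every explanation $S$, and $\sum_iq_ic_i\le(1-\varepsilon)/k$.
\end{lemma}

\begin{proof}
For $0\le\ell\le L+1$, let $\kappa_\ell=(1-\xi)^{-\ell}\big(2\lambda+\beta(\delta_1+\dots+\delta_\ell)\big)$. These numbers increase with $\ell$ and satisfy $\kappa_\ell\ge(\kappa_{\ell-1}+\beta\delta_\ell)/(1-\xi)$. Since $(1-\xi)^{L+1}\ge1-\varepsilon$ and $k\beta\Lambda\le\frac{1-5\varepsilon}{1-\varepsilon}\le1-4\varepsilon$,
\begin{equation}\label{eq:kappa}
\lambda\le\kappa_\ell\le\kappa_{L+1}\le\frac{1-2\varepsilon}{(1-\varepsilon)k}\le\frac{1-\varepsilon}{k}.
\end{equation}

For an input or hidden neuron $v$ of the relaxed network, let $f_v(S)$ be its value on $\mathbf{v}(H)$ minus its value on $\mathbf{v}(H\cup S)$. We show by induction on $\ell$ that $f_v$ is a $\kappa_\ell$-slow gain function for every $v$ in layer $\ell$, where the inputs form layer $0$.

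For an input $i\in H$, the function $f_i$ is zero. For $i\notin H$, it is a non-negative multiple of the indicator of $i\in S$. Lemma~\ref{lem:compete} with $C=U=\{i\}$ shows that it is $(q_i+\lambda)$-slow, and $q_i+\lambda\le\kappa_0$.

Let $v$ lie in layer $\ell\ge1$. The function $g_v(S)=h_v(\emptyset)-h_v(S)$ is a non-negative combination of the functions $f_u$ of layer $\ell-1$, so it is a $\kappa_{\ell-1}$-slow gain function. We have $f_v=\varphi\circ g_v$, where
\[
\varphi(s)=\sigma_v(h_v(\emptyset))-\sigma_v(h_v(\emptyset)-s)
\]
is concave and non-decreasing with $\varphi(0)=0$. Put $r_0=h_v(\emptyset)-\theta_v$. The first part of \eqref{eq:balanced} gives $\Pr[g_v(X)\le r_0]\ge e^{-\delta_\ell}$; in particular, $r_0\ge0$. By the definition of $\sigma_v$, the function $\varphi$ is linear on $[0,r_0]$.

Let $r_1<\dots<r_p$ be the finitely many values of $g_v$ that exceed $r_0$. Interpolate $\varphi$ linearly between the points $0,r_0,\dots,r_p$, and extend it by a constant beyond $r_p$. The result is concave and non-decreasing, has all its breakpoints among $r_0,\dots,r_p$, and agrees with $\varphi$ on the values of $g_v$. Hence $f_v$ is a non-negative combination of the truncations $\min(r_j,g_v)$ for $0\le j\le p$. As $r_j\ge r_0$, Lemma~\ref{lem:truncate} shows that each of them is $\kappa_\ell$-slow. This completes the induction.

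It follows that $g(S)=\widehat G(\emptyset)-\widehat G(S)$ is a $\kappa_L$-slow gain function. By \eqref{eq:relax} and the second part of \eqref{eq:balanced}, we have $\widehat G(X)=G(H\cup X)$ with probability at least $3/4$. So $\Pr[\widehat G(X)>t]\ge1/4\ge e^{-\delta_{L+1}}$. This shows that $r>0$ and that $\Pr[g(X)\le r]\ge e^{-\delta_{L+1}}$. By Lemma~\ref{lem:truncate}, the gain function $f=\min(r,g)$ is $\kappa_{L+1}$-slow. Since $c_i=f(\{i\})/r$ and $f\le r$, taking $U=[n]$ gives $\sum_iq_ic_i\le\kappa_{L+1}$, which is at most $(1-\varepsilon)/k$ by \eqref{eq:kappa}.

Finally, an explanation $S$ satisfies $\widehat G(S)\le G(H\cup S)\le G(S)\le t$. Therefore $r=f(S)\le\sum_{i\in S}f(\{i\})=r\sum_{i\in S}c_i$.
\end{proof}

\subsection{An Algorithm for Computing Explanations}

Algorithm~\ref{alg} tries every value of $k$. In each round it first samples candidate explanations. If none succeeds, it estimates balanced levels one layer at a time, and then shifts $q$ towards the features with large $c_i$. Besides the parameters of the previous subsection, it uses
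\[
1/\varepsilon=\max\big(10,\lceil(\ln N)^{1/9}\rceil\big),\qquad\rho=3n^2\varepsilon^{-2},\qquad m=128N^2\lceil\ln(12\rho N)\rceil .
\]

\begin{algorithm}[tb]
\caption{Computing explanations in the downward tasks.}
\label{alg}
\textbf{Input:} a convex monotonic network and a downward task \eqref{eq:cover} with $G([n])\le t$.\\
\textbf{Output:} an explanation.
\begin{algorithmic}[1]
\STATE \textbf{if} $G(\emptyset)\le t$ \textbf{then return} $\emptyset$
\FOR{$k=1,\dots,n$}
 \STATE $q\gets$ the uniform distribution on $[n]$
 \FOR{$\rho$ rounds}
  \STATE $H\gets\{i:q_i>\lambda\}$; draw $m$ independent long samples
  \STATE \textbf{if} one of them satisfies $G(H\cup X)\le t$ \textbf{then} record $H\cup X$ and go to the next $k$
  \FOR{$\ell=1,\dots,L$}
   \STATE draw $m$ fresh long samples
   \STATE for each $v$ in layer $\ell$, let $\theta_v$ be the $\frac{m}{8N}$-th largest of the $m$ values $h_v(X)$
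  \ENDFOR
  \STATE \textbf{if} $\widehat G(\emptyset)\le t$ \textbf{then} go to the next $k$
  \STATE compute $c$ by \eqref{eq:c}; simultaneously for all $i$, set $q_i\gets q_i(1+\varepsilon c_i)/(1+\varepsilon\sum_jq_jc_j)$
 \ENDFOR
\ENDFOR
\STATE \textbf{return} the smallest recorded set, or $[n]$ if there is none
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
For every convex monotonic network and either downward task, Algorithm~\ref{alg} returns an explanation. With probability at least $2/3$, its size is at most
\[
L\ln N+O\big(L(\ln N)^{8/9}\big)
\]
times the minimum, where the implied constant is absolute. The algorithm uses polynomially many arithmetic operations, comparisons, random draws, and evaluations of the activations and their left derivatives. For piecewise linear activations and rational data, it runs in polynomial time.
\end{theorem}

\begin{proof}
Every set that can be returned is an explanation by \eqref{eq:cover}. Let $S^*\ne\emptyset$ be a cardinality-minimal explanation, and consider the iteration with $k=|S^*|$.

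Call a round \emph{bad} if $\Pr[G(H\cup X)\le t]\ge1/2$ but no set is recorded, or if it computes levels that are not balanced. The first event has probability at most $2^{-m}$. For the second, condition on the levels of the earlier layers, so that $h_v$ is fixed. Among the fresh samples, a fraction at least $1/(8N)$ has $h_v(X)\ge\theta_v$, and a fraction at most $1/(8N)$ has $h_v(X)>\theta_v$. By the DKW inequality with $\gamma=1/(16N)$, condition \eqref{eq:balanced} fails for $v$ with probability at most $2e^{-m/(128N^2)}$. A round is therefore bad with probability at most $3Ne^{-m/(128N^2)}\le1/(4\rho)$. With probability at least $3/4$, no round of this iteration is bad, and we assume this from now on.

Lemma~\ref{lem:separate} then applies in every round that records no set, so such a round reaches the update in Line 12. The update increases $\Phi=\sum_{i\in S^*}\ln q_i$ by
\[
\sum_{i\in S^*}\ln(1+\varepsilon c_i)-k\ln\Big(1+\varepsilon\sum_jq_jc_j\Big)\ \ge\ \ln(1+\varepsilon)-\varepsilon(1-\varepsilon)\ \ge\ \frac{\varepsilon^2}2 .
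\]
Initially $\Phi=-k\ln n$, and $\Phi\le0$ throughout. Since $\rho\varepsilon^2/2>k\ln n$, some round records a set. The size of this set is at most
\[
|H|+T\le\frac k\varepsilon+\frac{k\Lambda}{1-5\varepsilon}+1+2(L+1)k\varepsilon^{-8}\le k\big((1+10\varepsilon)L\ln N+O(L\varepsilon^{-8})\big).
\]
Our choice of $\varepsilon$ gives the stated ratio.

The numbers $\rho$, $m$ and $T$ are polynomial in $n$ and $N$, which bounds the number of operations. If $\sigma$ is piecewise linear, then every affine piece of $\sigma_v$ extends an affine piece of $\sigma$. So each value computed by a relaxed network arises from choosing one of the given affine functions at each neuron. Its bit length, and hence that of $c_i$, is bounded by a polynomial that does not depend on the round. Each $q_i$ is proportional to a product of at most $\rho$ factors $1+\varepsilon c_i$, so it also has polynomial length. Draws from $q$ can be made by rejection sampling. Stopping this after polynomially many attempts and returning $[n]$ adds less than $1/12$ to the failure probability.
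\end{proof}

\section{Discussion and Further Implications}

Theorem~\ref{th:main} has a mirror image. If $F$ is computed by a monotonic network with concave activations $\sigma$, then $-F(-\mathbf{x})$ is computed by a network with the same weights, negated biases and the convex activations $-\sigma(-s)$. Thus, for concave piecewise linear activations, it is the upward tasks that have threshold $L\ln N$. In particular, let $f$ be a deep submodular function \cite{dsf} given by $N$ non-decreasing concave piecewise linear units in $L$ layers, followed by a weighted sum. The smallest set with $f(S)\ge t$ can be approximated within $(1+o(1))L\ln N$, with the constraint met exactly and with no dependence on the weights.

The size of a smallest contrastive explanation is the Hamming distance from $\mathbf{x}$ to the other class when $\Delta$ is a box. For monotonic ReLU networks of fixed depth, our results show that this measure of robustness behaves differently in the two classes. It can be estimated within $O(\log N)$ for positive predictions, whereas under ETH no polylogarithmic ratio is possible for negative ones.

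The idea of \cite{source} remains valid when the first weight matrix has rank one. The output is then a non-decreasing function of a single linear form with non-negative coefficients, and sorting the features by their effect on that form gives cardinality-minimal explanations. Note also that, unlike the greedy algorithms, Algorithm~\ref{alg} needs access to the individual neurons.

\section{Conclusion and Future Work}

Continuous activations do not make cardinality-minimal explanations of monotonic networks tractable. Convex activations do make them approximable in the two downward tasks, within $(1+o(1))L\ln N$, and this ratio is optimal at every constant or polylogarithmic depth unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We have not optimised the lower-order term, whose constant is large, and we have not evaluated the algorithm experimentally. We leave open whether the algorithm can be derandomised, what the optimal ratio is at larger depths, and how well the upward tasks can be approximated for ReLU networks.

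\end{document}
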